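\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[top=1in,bottom=1.2in,left=1in,right=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\f}{\mathscr{F}}
\newcommand{\lr}{\mathcal{L}}
\newcommand{\sr}{\mathcal{S}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\br}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\de}{\Delta}
\DeclareMathOperator*{\argmin}{argmin}
\allowdisplaybreaks[4]

\title{Mean Field Games with Major and Minor Agents:\\
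the Coupling Threshold of the Linear-Convex Limiting Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the limiting problem of a mean field game with a major agent, in which all agents take the conditional law of the population as given. The dynamics are linear in the agent's own state and control, the costs are convex, and the costs of the minor agents are weakly monotone. Huang and Tang proved unique solvability for sufficiently weak coupling. We replace their smallness assumption by an explicit inequality, valid in every dimension and for controlled diffusions. When the dynamics do not depend on the law, it is a bound on the product of the two major--minor coupling constants that does not involve the Lipschitz constant $L$ of the marginal costs. We prove that this bound is optimal in two settings. The first is any given scalar system with additive noise whose controls act from time zero. Above the bound there are then quadratic costs with no solution, and others with infinitely many. The second is the class of all systems obeying prescribed bounds on their linear coefficients, controlled diffusions included, where we find the threshold in closed form. For law-dependent dynamics the inequality has two more terms, and we show that their growth in $L$ has the optimal order.

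\medskip
\noindent{\bf 2020 Mathematics Subject Classification } 49N80, 91A16, 93E20, 60H10
\end{abstract}

\section{Introduction}
On a complete probability space carrying independent Brownian motions $W^0,\dots,W^N$, consider one major agent and $N$ minor agents with states
\begin{align*}
dX^0_t&=b^0(t,X^0_t,u^0_t,m^N_t)\,dt+\sigma^0(t,X^0_t,u^0_t,m^N_t)\,dW^0_t,\\
dX^i_t&=b(t,X^i_t,u^i_t,m^N_t)\,dt+\sigma(t,X^i_t,u^i_t,m^N_t)\,dW^i_t+\tilde\sigma(t,X^i_t,u^i_t,m^N_t)\,dW^0_t ,
\end{align*}
where $m^N_t=\frac1N\sum_{i=1}^N\delta_{X^i_t}$. The controls $u^0$ and $u^i$ are chosen to minimize, respectively,
\[
\e\Big[\int_0^T\! f^0(t,X^0_t,u^0_t,m^N_t)dt+g^0(X^0_T,m^N_T)\Big],\quad
\e\Big[\int_0^T\! f(t,X^i_t,u^i_t,m^N_t,X^0_t)dt+g(X^i_T,m^N_T,X^0_T)\Big].
\]
In the associated mean field game (MFG), $m^N$ is replaced by the law of a representative minor agent conditioned on the noise of the major agent, and everybody optimizes against this flow (Problem~\ref{prob} below). The major agent reacts to the population, and the population reacts to the major agent. We ask how strong this feedback may be before unique solvability is lost.

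Games of this kind go back to M.~Huang \cite{MH} in the linear-quadratic case, and to Nourian and Caines \cite{NC} in the nonlinear case. Carmona and Zhu \cite{CZ} gave a probabilistic treatment of a formulation in which the major agent accounts for its influence on the flow. For closed-loop equilibria, Delarue and Mou \cite{DM} and Meynard \cite{Me} obtained well-posedness on long horizons from monotonicity together with a sufficiently large noise of the major agent. We work with the open-loop model of Z.~Huang and Tang \cite{HT}, where the diffusions may be degenerate and controlled. Two questions arise: (I) which coupling strengths guarantee a unique solution, and (II) whether the resulting condition can be relaxed.

We begin with question (I). Let $l_m$ be the Lipschitz constant of the major agent's marginal costs in the law, and $l_{x^0}$ that of the minor agents' marginal costs in the major state. Let $L_m$ be the Lipschitz constant of the minor dynamics in the law, and let $C_{f^0},C_f$ be the moduli of convexity in the controls. For scalar linear-convex models with weakly monotone minor costs, \cite[Theorem 2.2]{HT} gives a unique solution when
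\begin{equation}\label{old}
L_mC_f^{-1}\vee l_{x^0}l_m\le\delta(L,T).
\end{equation}
There $L$ is a common bound for all the data, $l_m$ also bounds the dependence of the major dynamics on the law, and the proof produces a $\delta$ smaller than $(L+1)^{-5}(T+1)^{-3}$. We know of no better condition on the size of the coupling for this problem. For games without a major agent, monotonicity and small mean field effect conditions are developed in \cite{Ah,BHTY,BTWY,JT}, and an explicit semi-monotonicity condition is used in \cite{JM}.

Under structural assumptions weaker than those of \cite{HT}, Theorem~\ref{thm:main} replaces \eqref{old} by an explicit inequality. If the dynamics do not depend on the law, it reads
\begin{equation}\label{new}
\kappa\, l_{x^0}l_m<4C_fC_{f^0}.
\end{equation}
The number $\kappa$ is determined by the horizon, the linear part of the dynamics, and the way the coupling is distributed among the cost terms. It does not depend on the size of the costs. Accordingly, under \eqref{new} one may add nonsmooth convex costs and feasible convex constraints. Theorem~\ref{thm:explicit} gives a closed-form condition that implies \eqref{new}. For instance, if each drift equals the control and the noise is additive, the problem is uniquely solvable when
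\begin{equation}\label{classical}
T<\frac1{\sqrt\rho}\arctan\frac{2}{3\sqrt\rho},\qquad \rho=\Big(\frac{l_{x^0}l_m}{4C_fC_{f^0}}\Big)^{1/2}.
\end{equation}

We turn to question (II). Ill-posed MFGs are known, see \cite{BF} and \cite[Section 3.4]{BTWY}, and our aim is to locate the point at which the major--minor coupling starts to produce them. Theorem~\ref{thm:sharp} shows that the constant in \eqref{new} is optimal for \emph{every} scalar system with additive noise and law-independent dynamics whose controls act from time zero. The two drifts may be different and time dependent. The theorem also shows that the closed-form condition is optimal over the class of systems with given bounds on the linear coefficients, controlled diffusions included. In particular \eqref{classical} is optimal. For law-dependent dynamics our inequality has two further terms, which grow like the Lipschitz constant of the marginal costs and like its square root. Theorem~\ref{thm:order} shows that both orders are optimal. We do not decide the case of equality in \eqref{new}, we do not claim that $\kappa$ is optimal for each individual system with multiplicative noise, and we do not optimize the coefficient of the two further terms. The passage to the finite game, treated in \cite{HT}, is not revisited.

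The constant $\kappa$ comes from keeping one energy inequality for each type of agent and evaluating both on the same pair of perturbations. This is in the spirit of the small-gain theorem \cite{Za} and of $P$-functions \cite{MR}. Existence then follows by the method of continuation \cite{HP}, which we run in the space of controls. The main step of the converse is Lemma~\ref{lem:real}. Roughly speaking, it says that a positive trajectory satisfying the reverse energy inequality is optimal for some convex running cost. Thus the two energy inequalities lose nothing, although they are integrated in time and the costs are local in time.

Section~\ref{sec:main} contains the hypotheses and the four theorems. The solvability results are proved in Section~\ref{sec:solv}, and the optimality results in Section~\ref{sec:opt}.

\subsection{Notations}
States, controls and Brownian motions take values in Euclidean spaces of arbitrary finite dimensions. Diffusion matrices carry the Frobenius norm, linear maps carry the operator norm, and $^*$ denotes the adjoint. Let $W^0,W$ be Brownian motions and $\xi^0,\xi$ square integrable random variables, all four independent. The augmented filtrations of $(\xi^0,W^0)$ and $(\xi^0,\xi,W^0,W)$ are $\f^0$ and $\f$. We abbreviate $\bW=(W,W^0)$ and $\Sigma=(\sigma,\tilde\sigma)$.

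The spaces $\lr^2_\f$ and $\sr^2_\f$ consist of the progressively measurable processes with $\e\int_0^T|X_t|^2dt<\infty$ and $\e\sup_t|X_t|^2<\infty$, respectively, and similarly for $\f^0$. The control spaces are $\cU^0=\lr^2_{\f^0}$ and $\cU=\lr^2_\f$, and $\cH=\cU^0\times\cU$. All Hilbert norms and inner products are written $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. For two processes $X,u$ and a terminal variable $\chi$ we put
\[
\|(X,u,\chi)\|^2=\e\Big[\int_0^T(|X_t|^2+|u_t|^2)dt+|\chi|^2\Big],\qquad [X]=\|(X,0,X_T)\|,
\]
and $|X_t|_0=\e[|X_t|^2|\f^0_t]^{1/2}$. Probability measures have finite second moments, $\bar m$ is the mean of $m$, and Lipschitz continuity in $m$ refers to the Wasserstein distance $W_2$. The conditional laws $\lr(\cdot|\f^0_t)$ satisfy
\begin{equation}\label{W2}
W_2\big(\lr(X_t|\f^0_t),\lr(X'_t|\f^0_t)\big)\le|X_t-X'_t|_0 .
\end{equation}

\section{Problem, assumptions and main results}\label{sec:main}
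Given an $\f^0$-adapted flow of measures $m$ and controls $(u^0,u)\in\cH$, the states solve
\begin{equation}\label{state}
\begin{aligned}
dX^0_t&=b^0(t,X^0_t,u^0_t,m_t)dt+\sigma^0(t,X^0_t,u^0_t,m_t)dW^0_t,&X^0_0&=\xi^0,\\
dX_t&=b(t,X_t,u_t,m_t)dt+\Sigma(t,X_t,u_t,m_t)d\bW_t,&X_0&=\xi,
\end{aligned}
\end{equation}
and the costs are
\begin{align*}
J_0(u^0|m)&=\e\Big[\int_0^Tf^0(t,X^0_t,u^0_t,m_t)dt+g^0(X^0_T,m_T)\Big],\\
J(u|u^0,m)&=\e\Big[\int_0^Tf(t,X_t,u_t,m_t,X^0_t)dt+g(X_T,m_T,X^0_T)\Big].
\end{align*}

\begin{problem}\label{prob}
Find $(\hat u^0,\hat u)\in\cH$ such that, for some flow $m$ with $\e\sup_t\int|x|^2m_t(dx)<\infty$,
\[
\hat u^0\in\argmin_{\cU^0}J_0(\cdot|m),\qquad \hat u\in\argmin_{\cU}J(\cdot|\hat u^0,m),\qquad m_t=\lr(\hat X_t|\f^0_t),
\]
where $\hat X$ is the minor state driven by $\hat u$ and $m$.
\end{problem}

All coefficients are deterministic Borel functions, and all bounds below are uniform in $t$. We write $\nabla f^0=(f^0_{x^0},f^0_{u^0})$ and $\nabla f=(f_x,f_u)$.

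\medskip
\textbf{(A1)} Each $\phi\in\{b^0,\sigma^0,b,\Sigma\}$ has the form $\phi(t,x,u,m)=\phi_0(t,m)+\phi_1(t)x+\phi_2(t)u$, with $\phi_0(\cdot,\delta_0)$, $\phi_1$, $\phi_2$ bounded. The pair $(b^0_0,\sigma^0_0)$ is $L^0_m$-Lipschitz in $m$, and the pair $(b_0,\Sigma_0)$ is $L_m$-Lipschitz in $m$. We call the family of all $\phi_1,\phi_2$ the \emph{linear part}.

\medskip
\textbf{(A2)} The costs grow at most quadratically. They are differentiable in the agent's own state and control, with derivatives of at most linear growth. The maps $\nabla f^0$ and $g^0_{x^0}$ are $L$-Lipschitz in $(x^0,u^0)$. The maps $\nabla f$ and $g_x$ are $L$-Lipschitz in $(x,u)$ and $L$-Lipschitz in $m$. Moreover,
\begin{align*}
&f^0_{x^0},\ f^0_{u^0},\ g^0_{x^0}\ \text{ are Lipschitz in $m$ with constants }\ l_m\mu^0_1(t),\ l_m\mu^0_2(t),\ l_m\mu^0_3,\\
&f_{x},\ f_{u},\ g_{x}\ \text{ are Lipschitz in $x^0$ with constants }\ l_{x^0}\mu_1(t),\ l_{x^0}\mu_2(t),\ l_{x^0}\mu_3 .
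\end{align*}
The \emph{profiles} $\mu^0_i,\mu_i$ are Borel with values in $[0,1]$. They record where the coupling acts, and may always be taken equal to $1$.

\medskip
\textbf{(A3)} For some $C_{f^0},C_f>0$, the functions $f^0-C_{f^0}|u^0|^2$ and $g^0$ are convex in $(x^0,u^0)$, and the functions $f-C_f|u|^2$ and $g$ are convex in $(x,u)$. We set $\lambda_0=2C_{f^0}$ and $\lambda=2C_f$. Necessarily $L\ge\lambda_0\vee\lambda$.

\medskip
\textbf{(A4)} For all $(t,x^0)$ and all square integrable random variables $X,X',u,u'$,
\begin{align*}
&\e\big[\big(\nabla f(t,X',u',\lr(X'),x^0)-\nabla f(t,X,u,\lr(X),x^0)\big)\cdot(X'-X,u'-u)\big]\ge\lambda\,\e|u'-u|^2,\\
&\e\big[\big(g_x(X',\lr(X'),x^0)-g_x(X,\lr(X),x^0)\big)\cdot(X'-X)\big]\ge0 .
\end{align*}

\medskip
The Hamiltonians $H^0=b^0\cdot p^0+\sigma^0\cdot q^0+f^0$ and $H=b\cdot p+\Sigma\cdot q+f$ are strongly convex in the controls. The forward-backward stochastic differential equations (FBSDEs) of the problem are
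\begin{equation}\label{fbsde}
\left\{
\begin{aligned}
&(X^0,X)\text{ solves \eqref{state} with } m_t=\lr(X_t|\f^0_t),\\
&dp^0_t=-H^0_{x^0}(t,X^0_t,p^0_t,q^0_t,u^0_t,m_t)dt+q^0_tdW^0_t,\qquad p^0_T=g^0_{x^0}(X^0_T,m_T),\\
&dp_t=-H_x(t,X_t,p_t,q_t,u_t,m_t,X^0_t)dt+q_td\bW_t,\qquad p_T=g_x(X_T,m_T,X^0_T),\\
&u^0_t=\argmin H^0(t,X^0_t,p^0_t,q^0_t,\cdot,m_t),\quad u_t=\argmin H(t,X_t,p_t,q_t,\cdot,m_t,X^0_t).
\end{aligned}\right.
\end{equation}
Solutions are sought with $X^0,p^0\in\sr^2_{\f^0}$, $q^0\in\lr^2_{\f^0}$, $X,p\in\sr^2_\f$ and $q\in\lr^2_\f$.

We now define $\kappa$. For $(v^0,v)\in\cH$, let $Y^0,Y$ start from $0$ and solve
\[
dY^0_t=(b^0_1Y^0_t+b^0_2v^0_t)dt+(\sigma^0_1Y^0_t+\sigma^0_2v^0_t)dW^0_t,\quad
dY_t=(b_1Y_t+b_2v_t)dt+(\Sigma_1Y_t+\Sigma_2v_t)d\bW_t .
\]
Put $\Gamma^0v^0=(Y^0,v^0,Y^0_T)$, $\Gamma v=(Y,v,Y_T)$, and
\begin{align*}
\cA(v^0,v)&=\e\Big[\int_0^T|Y_t|_0\big(\mu^0_1|Y^0_t|+\mu^0_2|v^0_t|\big)dt+\mu^0_3|Y_T|_0|Y^0_T|\Big],\\
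\cB(v^0,v)&=\e\Big[\int_0^T|Y^0_t|\big(\mu_1|Y_t|+\mu_2|v_t|\big)dt+\mu_3|Y^0_T||Y_T|\Big].
\end{align*}
Both are positively homogeneous in each argument. The \emph{loop gain} is
\begin{equation}\label{kappa}
\kappa=\sup\big\{\cA(v^0,v)\,\cB(v^0,v):\ \|v^0\|=\|v\|=1\big\}.
\end{equation}
Fix $K\ge1$ with $\|\Gamma^0\|,\|\Gamma\|\le K$ and such that, for all $\varphi,\psi\in\lr^2_\f$,
\begin{equation}\label{K}
de_t=(b_1e_t+\varphi_t)dt+(\Sigma_1e_t+\psi_t)d\bW_t,\quad e_0=0\qquad\Longrightarrow\qquad[e]\le K\|(\varphi,\psi)\|,
\end{equation}
and likewise for $(b^0_1,\sigma^0_1,W^0)$. By Gronwall's inequality, $K$ can be chosen in terms of $T$ and a bound on the linear part. By the Cauchy--Schwarz inequality, $\cA,\cB\le\sqrt2K^2\|v^0\|\|v\|$, so $\kappa\le2K^4$. The three couplings are measured by
\begin{equation}\label{numbers}
\rho=\sqrt{\frac{l_{x^0}l_m}{\lambda\lambda_0}},\qquad \eta=\frac{LL_m}{\lambda},\qquad \eta_0=\frac{l_{x^0}L^0_m}{\lambda}\sqrt{\frac{L}{\lambda_0}} .
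\end{equation}

\begin{theorem}\label{thm:main}
Suppose that (A1)--(A4) hold and that
\begin{equation}\label{cond}
\vartheta:=\kappa\rho^2+8K^5\big[(1+\rho^2)\eta+\eta_0\big]<1 .
\end{equation}
Then FBSDEs \eqref{fbsde} have exactly one solution, and its controls form the only solution of Problem~\ref{prob}. Problem~\ref{prob} remains uniquely solvable if proper lower semicontinuous convex functionals $\Phi^0(u^0)$ on $\cU^0$ and $\Phi(u)$ on $\cU$ are added to $J_0$ and $J$, respectively.
\end{theorem}

\begin{remark}
Theorem~\ref{thm:main} contains \cite[Theorem 2.2]{HT}. The hypotheses there concern dimension one, and $f$ is the sum of a term free of $m$ that is jointly convex and strongly convex in $u$, and a weakly monotone term free of $u$. They imply (A1)--(A4) with profiles $1$ and $L^0_m\le\sqrt2\,l_m$, after $L$ and $L_m$ are multiplied by numerical constants. They also bound the linear part, $C_f^{-1}$ and $C_{f^0}^{-1}$ by $L$. Hence \eqref{old} gives $\rho^2+\eta+\eta_0\le C(L)\delta$, and \eqref{cond} follows for small $\delta=\delta(L,T)$.
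\end{remark}

\begin{remark}
If $L_m=L^0_m=0$, then \eqref{cond} is \eqref{new}, and each state is a fixed continuous affine function of the agent's control. By Fatou's lemma one may then take $\Phi(u)=\e[\int_0^T\ell(t,X_t,u_t)dt+\ell_T(X_T)]$ for any Borel functions $\ell,\ell_T$ with values in $[0,\infty]$ that are convex and lower semicontinuous in $(x,u)$, as long as $\Phi\not\equiv\infty$. The same holds for $\Phi^0$. This covers convex state and control constraints and convex costs of arbitrary growth.
\end{remark}

Next we make the condition $\kappa\rho^2<1$ explicit. Let $A\in\br$, $B>0$ and $C,D\ge0$. A linear part belongs to the class $\mathcal C(A,B,C,D)$ if the symmetric parts of $b^0_1$ and $b_1$ are at most $A$ times the identity, and
\[
|b^0_2|,|b_2|\le B,\qquad|\sigma^0_1|,|\Sigma_1|\le C,\qquad|\sigma^0_2|,|\Sigma_2|\le D .
\]
For $\rho,P>0$ let
\[
R_\rho(P,k)=\big(2A+2Bk+(C+Dk)^2\big)P+\rho(1+k)-k^2,\qquad R_\rho(P)=\sup_{k\ge0}R_\rho(P,k).
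\]
Thus $R_\rho(P)=\infty$ if $D^2P\ge1$, and otherwise
\[
R_\rho(P)=(2A+C^2)P+\rho+\frac{\big((B+CD)P+\rho/2\big)^2}{1-D^2P}.
\]
With the convention $1/\infty=0$, define
\begin{equation}\label{Tstar}
T^*(\rho)=\int_\rho^\infty\frac{dP}{R_\rho(P)}\quad\text{if $R_\rho>0$ on $[\rho,\infty)$},\qquad T^*(\rho)=\infty\quad\text{otherwise}.
\end{equation}

\begin{theorem}\label{thm:explicit}
If the linear part belongs to $\mathcal C(A,B,C,D)$, $\rho>0$ and $T<T^*(\rho)$, then $\kappa\rho^2<1$. Consequently, if also (A1)--(A4) hold with $L_m=L^0_m=0$, then Problem~\ref{prob} has exactly one solution, whatever the value of $L$.
\end{theorem}

The following theorem is the converse of Theorems~\ref{thm:main} and \ref{thm:explicit} for law-independent dynamics.

\begin{theorem}\label{thm:sharp}
Let all dimensions be one, and fix positive numbers $T,C_{f^0},C_f,l_m,l_{x^0}$.
\begin{enumerate}
\item[(i)] Fix any profiles and any linear part with $\sigma^0_1=\sigma^0_2=0$ and $\Sigma_1=\Sigma_2=0$, such that $\int_0^t|b^0_2|ds>0$ and $\int_0^t|b_2|ds>0$ for all $t>0$. If $\kappa\rho^2>1$, there are quadratic costs satisfying (A2)--(A4), with the given constants and some $L$, for which Problem~\ref{prob} is not uniquely solvable.
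\item[(ii)] Let the profiles equal $1$, and fix $A,B,C,D$ as above. If $T>T^*(\rho)$, such costs exist for some linear part in $\mathcal C(A,B,C,D)$ with $b^0_1=b_1=A$ and $b^0_2=b_2=B$.
\end{enumerate}
More precisely, in both cases the solution set is empty or infinite for all initial data and all bounded terms $\phi_0$ independent of $m$. It is infinite when these data vanish. In case (i), for any such data, it is empty once suitable linear functions of the agents' own states are added to $g^0$ and $g$.
\end{theorem}

\begin{remark}
For $A=C=D=0$ and $B=1$ we have $R_\rho(P)=\rho+(P+\rho/2)^2$, and $T<T^*(\rho)$ is \eqref{classical}. The critical value of $l_{x^0}l_m$ is therefore asymptotic to $4C_fC_{f^0}(\pi/(2T))^4$ as $T\to\infty$.

If $2A+C^2<0$, the process in \eqref{K} satisfies $\frac d{dt}\e|e_t|^2\le-c\,\e|e_t|^2+c'\,\e|(\varphi_t,\psi_t)|^2$ with $c,c'>0$ depending only on $A$ and $C$. Then $K$ can be chosen independently of $T$, and \eqref{cond} holds on all horizons at once for small $\rho,\eta,\eta_0$.
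\end{remark}

Our last result shows that the factors $L$ and $\sqrt L$ in \eqref{numbers} cannot be replaced by quantities of smaller order as $L\to\infty$.

\begin{theorem}\label{thm:order}
Let all dimensions be one and $\lambda=\lambda_0=1$. In each of the two cases below, there are a horizon and a linear part such that, for arbitrarily large $L$, some model satisfying (A1)--(A4) has infinitely many solutions:
\begin{enumerate}
\item[(i)] $l_m=L_m=0$, $l_{x^0}=1$ and $L^0_m\le16/\sqrt L$, so that $\rho=\eta=0$ and $\eta_0\le16$;
\item[(ii)] $l_m=l_{x^0}=L^0_m=0$ and $L_m=36/L$, so that $\rho=\eta_0=0$ and $\eta=36$.
\end{enumerate}
\end{theorem}

\section{Solvability of Problem~\ref{prob}}\label{sec:solv}
This section proves Theorems~\ref{thm:main} and \ref{thm:explicit}. Assumptions (A1)--(A4) are in force in the first two subsections.

\subsection{Stochastic maximum principle}
Let $\bu=(u^0,u)\in\cH$. By (A1), \eqref{W2} and Picard iteration, system \eqref{state} with $m_t=\lr(X_t|\f^0_t)$ has a unique solution in $\sr^2_{\f^0}\times\sr^2_\f$, and this solution is Lipschitz in $\bu$. Along it, set
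\[
Z^0=(X^0,u^0,X^0_T),\quad Z=(X,u,X_T),\quad G^0=(f^0_{x^0},f^0_{u^0},g^0_{x^0}),\quad G=(f_x,f_u,g_x),
\]
and
\[
F(\bu)=\big(F^0(\bu),F^1(\bu)\big)=\big(\lambda_0^{-1}(\Gamma^0)^*G^0,\ \lambda^{-1}\Gamma^*G\big).
\]
By (A2), $F:\cH\to\cH$ is Lipschitz. Put $\Psi(\bu)=\lambda_0^{-1}\Phi^0(u^0)+\lambda^{-1}\Phi(u)$, so that $\Psi=0$ for the original problem.

\begin{lemma}\label{lem:smp}
A pair $\bu$ solves Problem~\ref{prob} with the added costs $\Phi^0,\Phi$ if and only if $0\in F(\bu)+\partial\Psi(\bu)$. The solutions of \eqref{fbsde} correspond bijectively, through their controls, to the zeros of $F$.
\end{lemma}

\begin{proof}
The consistency condition forces $m$ to be the flow just attached to $\bu$. Freeze $m$ and $X^0$. Replacing $u$ by $u+v$ changes $Z$ into $Z+\Gamma v$. Hence $J(\cdot|u^0,m)$ is convex, and it is differentiable at $u$ with gradient $\Gamma^*G$. So $u$ minimizes $J+\Phi$ exactly when $-\Gamma^*G\in\partial\Phi(u)$. The same reasoning applies to the major agent, which proves the first assertion.

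For given $\bu$, the backward equations in \eqref{fbsde} are linear with bounded coefficients, and have unique solutions. It\^o's formula for $p_t\cdot Y_t$ gives
\[
\langle G,\Gamma v\rangle=\e\int_0^T\big(b_2^*p_t+\Sigma_2^*q_t+f_u\big)\cdot v_t\,dt .
\]
Thus $\Gamma^*G=H_u$, and likewise $(\Gamma^0)^*G^0=H^0_{u^0}$. By convexity, these vanish exactly when the last line of \eqref{fbsde} holds. Finally, the minimizers of the Hamiltonians have linear growth by (A2) and (A3), so the controls of any solution of \eqref{fbsde} lie in $\cH$.
\end{proof}

\subsection{Solvability of FBSDEs \eqref{fbsde}}
For $\tau\in[0,1]$ and $h\in\cH$, consider the inclusion
\begin{equation}\label{incl}
h\in(1-\tau)\bu+\tau F(\bu)+\partial\Psi(\bu).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:stab} below, \eqref{incl} has at most one solution, which is $C_*$-Lipschitz in $h$, with $C_*$ independent of $\tau$. For $\tau=0$ a solution exists for every $h$, namely the minimizer of $\frac12\|\bu-h\|^2+\Psi(\bu)$.

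Suppose that a solution $S_\tau(h)$ exists for every $h$. The solutions for the parameter $\tau+\epsilon\le1$ are the fixed points of
\[
\bu\mapsto S_\tau\big(h+\epsilon(\bu-F(\bu))\big).
\]
This map is a contraction when $\epsilon C_*(1+\operatorname{Lip}F)<1$. Finitely many steps lead to $\tau=1$. Take $h=0$ and apply Lemma~\ref{lem:smp}.
\end{proof}

Here is the estimate that was used.

\begin{lemma}\label{lem:stab}
Under \eqref{cond} there is a constant $C_*$ with the following property. If $\tau\in[0,1]$ and $\bu,\bu'$ solve \eqref{incl} with data $h,h'$, then $\|\bu'-\bu\|\le C_*\|h'-h\|$.
\end{lemma}

\begin{proof}
Let $\de$ denote the difference between the quantities attached to $\bu'$ and to $\bu$. Write $(v^0,v)=\de\bu$, $s=\|v^0\|$ and $r=\|v\|$. Define $\mathsf a,\mathsf b$ by $\cA(v^0,v)=\mathsf a\,sr$ and $\cB(v^0,v)=\mathsf b\,sr$, with $\mathsf a=\mathsf b=0$ if $sr=0$. Then
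\begin{equation}\label{ab}
\mathsf a\mathsf b\le\kappa,\qquad 0\le\mathsf a,\mathsf b\le\sqrt2K^2 .
\end{equation}

\emph{Step 1: the states.} Write $\de X=Y+e$ and $\de X^0=Y^0+e^0$. The process $e$ solves the equation in \eqref{K} with $(\varphi,\psi)=(\de b_0,\de\Sigma_0)$, and similarly for $e^0$. By \eqref{W2}, $[e]\le KL_m[\de X]$ and $[e^0]\le KL^0_m[\de X]$. Since $L_m\le\eta$, condition \eqref{cond} gives $KL_m\le\frac12$. Therefore $\|\de Z\|\le Kr+\frac12\|\de Z\|$, and
\begin{equation}\label{errors}
\|\de Z\|\le2Kr,\qquad[e]\le2K^2L_mr,\qquad[e^0]\le2K^2L^0_mr .
\end{equation}

\emph{Step 2: the major agent.} Decompose $\de G^0=\lambda_0(0,v^0,0)+\zeta^0+\chi^0$. The first two terms are the increment caused by changing $Z^0$ at fixed $m$, and $\chi^0$ is the increment caused by then changing $m$.

The function $\tilde f^0=f^0-\frac{\lambda_0}2|u^0|^2$ is convex in $(x^0,u^0)$, and so is $\frac L2|(x^0,u^0)|^2-\tilde f^0$. Hence its gradient is $L$-Lipschitz. A convex function $\varphi$ with $L$-Lipschitz gradient satisfies the Baillon--Haddad inequality \cite{BH}
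\[
(\nabla\varphi(z')-\nabla\varphi(z))\cdot(z'-z)\ge L^{-1}|\nabla\varphi(z')-\nabla\varphi(z)|^2 .
\]
Applied to $\tilde f^0$ and $g^0$, it gives $\langle\zeta^0,\de Z^0\rangle\ge L^{-1}\|\zeta^0\|^2$. As $\Gamma^0v^0=\de Z^0-(e^0,0,e^0_T)$,
\[
\langle\zeta^0,\Gamma^0v^0\rangle\ge L^{-1}\|\zeta^0\|^2-\|\zeta^0\|\,[e^0]\ge-\tfrac L4[e^0]^2\ge-LK^4(L^0_m)^2r^2 .
\]
Next, $W_2(m_t,m'_t)\le|Y_t|_0+|e_t|_0$. So (A2) and \eqref{errors} yield
\[
|\langle\chi^0,\Gamma^0v^0\rangle|\le l_m\big(\cA(v^0,v)+\sqrt2\,[e]\,Ks\big)\le l_m(\mathsf a+3K^3L_m)sr .
\]
Altogether,
\begin{equation}\label{E0}
\langle\de F^0,v^0\rangle\ge s^2-\alpha sr-\beta^2r^2,\qquad \alpha=\frac{l_m}{\lambda_0}(\mathsf a+3K^3L_m),\quad\beta=K^2L^0_m\sqrt{\frac L{\lambda_0}} .
\end{equation}

\emph{Step 3: the minor agents.} Decompose $\de G=\zeta+\chi$, where $\zeta$ is caused by changing $(Z,m)$ at fixed $X^0$, and $\chi$ by then changing $X^0$. Since $X^0_t$ is $\f^0_t$-measurable, (A4) can be applied under the conditional law given $\f^0_t$. This gives $\langle\zeta,\de Z\rangle\ge\lambda r^2$. By (A2) and \eqref{W2}, $\|\zeta\|\le2L\|\de Z\|$. Hence
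\begin{align*}
\langle\zeta,\Gamma v\rangle&\ge\lambda r^2-\|\zeta\|\,[e]\ge(\lambda-8K^3LL_m)r^2,\\
|\langle\chi,\Gamma v\rangle|&\le l_{x^0}\big(\cB(v^0,v)+\sqrt2\,[e^0]\,Kr\big)\le l_{x^0}\big(\mathsf b\,sr+3K^3L^0_mr^2\big).
\end{align*}
Using $L\ge\lambda_0$, we obtain
\begin{equation}\label{E1}
\langle\de F^1,v\rangle\ge(1-\epsilon)r^2-\gamma sr,\qquad\epsilon=8K^3\eta+3K^3\eta_0,\quad\gamma=\frac{l_{x^0}\mathsf b}{\lambda}.
\end{equation}

\emph{Step 4: closing the loop.} By \eqref{ab} and $L_m\le\eta$,
\begin{equation}\label{loop}
\epsilon+\gamma(\alpha+\beta)\le\kappa\rho^2+3\sqrt2K^5\rho^2\eta+\sqrt2K^4\eta_0+8K^3\eta+3K^3\eta_0\le\vartheta .
\end{equation}
The right-hand sides of \eqref{E0} and \eqref{E1} are at most $s^2$ and $r^2$. So both inequalities remain true with $(1-\tau)I+\tau F$ in place of $F$. Moreover $\partial\Psi=\lambda_0^{-1}\partial\Phi^0\times\lambda^{-1}\partial\Phi$, and each factor is monotone. Subtract the two inclusions, and test the components against $v^0$ and $v$ separately. With $n=\|h'-h\|$, we get
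\[
s^2-\alpha sr-\beta^2r^2\le ns,\qquad(1-\epsilon)r^2-\gamma sr\le nr .
\]
The first inequality implies $s\le n+(\alpha+\beta)r$, and the second implies $(1-\epsilon)r\le n+\gamma s$. By \eqref{loop}, $(1-\vartheta)r\le(1+\gamma)n$. In view of \eqref{ab}, the numbers $\alpha,\beta,\gamma$ are bounded independently of $\bu,\bu',\tau$, and the lemma follows.
\end{proof}

\subsection{A closed-form bound for the loop gain}
\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
The function $R_\rho$ is smooth on the interval $I=\{P>0:D^2P<1\}$, and positive near $0$. Since $T^*(\rho)>0$, we have $\rho\in I$. Solve
\[
-P'=R_\rho(P),\qquad P(T)=\rho,
\]
backward in time. If $R_\rho>0$ on $[\rho,\infty)$, separation of variables shows that the lifetime of the solution in $I$ is $T^*(\rho)>T$. Otherwise $R_\rho(P_1)\le0$ for some $P_1\in I$ with $P_1\ge\rho$, and the solution stays in a compact subset of $(0,P_1]$. In both cases it exists in $I$ on all of $[0,T]$. By continuous dependence, the same is true with some $\rho'>\rho$ in place of $\rho$. Let $P$ be the solution for $\rho'$.

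Take $\|v^0\|=\|v\|=1$, and define $\mathsf y,\mathsf v\ge0$ by $\mathsf y(t)^2=\e[|Y^0_t|^2+|Y_t|^2]$ and $\mathsf v(t)^2=\e[|v^0_t|^2+|v_t|^2]$. By It\^o's formula,
\[
(\mathsf y^2)'\le2A\mathsf y^2+2B\mathsf y\mathsf v+(C\mathsf y+D\mathsf v)^2 .
\]
Use $R_{\rho'}(P,\mathsf v/\mathsf y)\le R_{\rho'}(P)$ where $\mathsf y>0$, and $D^2P<1$ where $\mathsf y=0$. This gives $(P\mathsf y^2)'\le\mathsf v^2-\rho'(\mathsf y^2+\mathsf y\mathsf v)$ almost everywhere. The Cauchy--Schwarz inequality and an integration now yield
\[
\cA(v^0,v)+\cB(v^0,v)\le\int_0^T(\mathsf y^2+\mathsf y\mathsf v)dt+\mathsf y(T)^2\le\frac1{\rho'}\int_0^T\mathsf v^2dt=\frac2{\rho'} .
\]
Hence $\kappa\le(\rho')^{-2}<\rho^{-2}$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Optimality of the coupling condition}\label{sec:opt}
All dimensions are one in this section.

\subsection{Coupling through the costs}
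We first show how to make a prescribed trajectory optimal by a choice of convex running cost. Condition (c) below is the reverse of the energy inequalities \eqref{E0} and \eqref{E1}. It is needed only after integration over $[0,T]$, because the product of state and adjoint can carry a surplus from one time to another as long as the state does not vanish.

\begin{lemma}\label{lem:real}
Let $a,b,c,d,\nu,v,r_1,r_2$ be bounded Borel functions on $[0,T]$, let $r_3\in\br$, and let $t_1\in(0,T)$. Define $x$ by $x'=ax+bv$, $x(0)=0$, and put $w(t)=\exp\int_0^t\nu^2ds$. Assume that
\begin{enumerate}
\item[(a)] on $[0,t_1]$, $c=d=\nu=r_1=r_2=0$ and $v(t)=b(t)\exp(-\int_0^ta\,ds)$;
\item[(b)] on $[t_1,T]$, $x>0$ and $cx+dv=\nu x$;
\item[(c)] $S:=\int_0^Tw\,(r_1x+r_2v-v^2)\,dt+w(T)r_3x(T)>0$.
\end{enumerate}
Let $\cE$ be the stochastic exponential of $\int\nu\,dW^0$. Then there is a bounded Borel family $M(t)$ of positive semidefinite symmetric $2\times2$ matrices such that $u=v\cE$ minimizes
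\[
\e\Big[\int_0^T\Big(\tfrac12u_t^2+\tfrac12M(t)(X_t,u_t)\cdot(X_t,u_t)-\cE_t(r_1X_t+r_2u_t)\Big)dt-\cE_Tr_3X_T\Big]
\]
over $\lr^2_\f$, subject to $dX_t=(aX_t+bu_t)dt+(cX_t+d\,u_t)dW^0_t$ and $X_0=0$. The optimal state is $x\cE$.
\end{lemma}

\begin{proof}
On $[0,t_1]$ set $\pi(t)=-\exp(-\int_0^ta\,ds)$, so that $(\pi x)'=-v^2$ there. On $[t_1,T]$ define $\pi$ by
\[
(w\pi x)(t)=\int_0^tw\,(r_1x+r_2v-v^2)\,ds-S\,\frac{t-t_1}{T-t_1}.
\]
The two definitions agree at $t_1$. By (b), $\pi$ is Lipschitz, and by the definition of $S$, $\pi(T)=-r_3$. Consider the bounded function
\[
\zeta=(\zeta_1,\zeta_2)=\big(r_1-\pi'-(a+c\nu)\pi,\ \ r_2-v-(b+d\nu)\pi\big).
\]
By (a), it vanishes almost everywhere on $[0,t_1]$. Almost everywhere on $[t_1,T]$, the identity $cx+dv=\nu x$ gives
\[
\zeta\cdot(x,v)=r_1x+r_2v-v^2-\frac{(w\pi x)'}{w}=\frac{S}{(T-t_1)w}.
\]
So $M=S^{-1}(T-t_1)\,w\,\zeta\otimes\zeta$ is bounded and positive semidefinite, and it maps $(x,v)$ to $\zeta$ almost everywhere on $[0,T]$.

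The state driven by $v\cE$ is $x\cE$. Along this pair, the derivatives of the running cost in the state and in the control are $(\zeta_1-r_1)\cE$ and $(v+\zeta_2-r_2)\cE$. By the definition of $\zeta$, the processes $p=\pi\cE$ and $q=\nu\pi\cE$ satisfy
\begin{gather*}
dp_t=-\big(ap_t+cq_t+(\zeta_1-r_1)\cE_t\big)dt+q_tdW^0_t,\qquad p_T=-r_3\cE_T,\\
b\,p_t+d\,q_t+(v+\zeta_2-r_2)\cE_t=0 .
\end{gather*}
As in Lemma~\ref{lem:smp}, the gradient of the convex cost therefore vanishes at $v\cE$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Put $\rho_0=l_m/\lambda_0$ and $\rho_1=l_{x^0}/\lambda$, so that $\rho^2=\rho_0\rho_1$. With $z^0=(x^0,u^0)$ and $z=(x,u)$, we use the costs
\begin{equation}\label{LQ}
\begin{aligned}
f^0&=\tfrac{\lambda_0}2\big(|u^0|^2+M^0(t)z^0\cdot z^0\big)-l_m\one_{t>t_1}\bar m\,(\mu^0_1x^0+\mu^0_2u^0),&g^0&=-l_m\mu^0_3\,\bar m\,x^0,\\
f&=\tfrac{\lambda}2\big(|u|^2+M(t)z\cdot z\big)-l_{x^0}\one_{t>t_1}x^0(\mu_1x+\mu_2u),&g&=-l_{x^0}\mu_3\,x^0x .
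\end{aligned}
\end{equation}
For bounded positive semidefinite $M^0,M$ they satisfy (A2)--(A4). When the terms $\phi_0$ do not depend on $m$, the map $F$ is affine, and $F-F(0)$ does not depend on $\xi^0,\xi,\phi_0$. It is thus enough to find a nonzero solution when these data vanish. For general data the solution set is then empty or contains a line.

\medskip
\textbf{Case (i).} Multiplying each control by a deterministic sign function affects neither $\kappa$ nor the assumptions. So we may assume $b^0_2,b_2\ge0$. We have $Y_t=\int_0^t\exp(\int_s^tb_1)\,b_2(s)v_s\,ds$, and similarly for $Y^0$. Replace $v^0_t$ and $v_t$ by their norms in $L^2(\Omega)$. This preserves $\|v^0\|$ and $\|v\|$. By Minkowski's inequality the new responses dominate the $L^2(\Omega)$ norms of the old ones, so by the Cauchy--Schwarz inequality neither $\cA$ nor $\cB$ decreases. The supremum in \eqref{kappa} may therefore be restricted to deterministic nonnegative controls.

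Choose such controls with $\rho_0\rho_1\cA\cB>\|v^0\|^2\|v\|^2$. Multiply $v$ by a number strictly between $\|v^0\|^2/(\rho_0\cA)$ and $\rho_1\cB/\|v\|^2$. Then
\begin{equation}\label{surplus}
\rho_0\cA(v^0,v)>\|v^0\|^2,\qquad\rho_1\cB(v^0,v)>\|v\|^2 .
\end{equation}
These inequalities are stable under small perturbations in $L^2(0,T)$, so we may assume that $v^0,v$ are bounded. On $[0,t_1]$ replace them by $b^0_2\exp(-\int_0^tb^0_1)$ and $b_2\exp(-\int_0^tb_1)$. For small $t_1$, \eqref{surplus} still holds, even with the time integrals in $\cA$ and $\cB$ restricted to $(t_1,T]$. By the assumption on $b^0_2$ and $b_2$, the responses $Y^0,Y$ are now positive on $[t_1,T]$.

Apply Lemma~\ref{lem:real} twice with $c=d=\nu=0$. For the major agent take $(a,b,v)=(b^0_1,b^0_2,v^0)$ and
\[
(r_1,r_2,r_3)=\rho_0\big(\one_{t>t_1}\mu^0_1Y,\ \one_{t>t_1}\mu^0_2Y,\ \mu^0_3Y_T\big).
\]
For the minor agent take $(b_1,b_2,v)$ and $\rho_1(\one_{t>t_1}\mu_1Y^0,\one_{t>t_1}\mu_2Y^0,\mu_3Y^0_T)$. In each case (c) is the restricted form of \eqref{surplus}. Insert the resulting matrices $M^0,M$ in \eqref{LQ}. Then $(v^0,v)$ is a nonzero solution of Problem~\ref{prob} with zero data, and $m_t=\delta_{Y_t}$.

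For nonexistence, take arbitrary data and add $\theta^0x^0$ to $g^0$ and $\theta x$ to $g$. Here $q^0,q$ do not appear in the derivatives of the Hamiltonians. So the expectations of $(X^0,X,p^0,p)$ in \eqref{fbsde} solve an affine system of ordinary differential equations with bounded coefficients. The values $\e X^0_0,\e X_0$ are prescribed, and the terminal condition is
\[
\big(\e p^0_T+l_m\mu^0_3\,\e X_T,\ \ \e p_T+l_{x^0}\mu_3\,\e X^0_T\big)=(\theta^0,\theta).
\]
The left-hand side is an affine function of $(\e p^0_0,\e p_0)\in\br^2$ that does not depend on $(\theta^0,\theta)$. It is not injective, because the homogeneous problem has a nonzero deterministic solution. Hence it is not surjective, and there is no solution when $(\theta^0,\theta)$ lies outside its range.

\medskip
\textbf{Case (ii).} Let $t_1=(T-T^*(\rho))/2$, and take
\[
b^0_1=b_1=A,\quad b^0_2=b_2=B,\quad\sigma^0_1=\tilde\sigma_1=C\one_{t>t_1},\quad\sigma^0_2=\tilde\sigma_2=D\one_{t>t_1},\quad\sigma_1=\sigma_2=0 .
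\]
On $[0,t_1]$ let $v=Be^{-At}$ and $x'=Ax+Bv$, $x(0)=0$. Fix $\bar P>\rho$ with $\bar Px(t_1)^2>\int_0^{t_1}v^2dt$.

The functions $R^n(P)=\max_{0\le k\le n}R_\rho(P,k)$ are globally Lipschitz and increase to $R_\rho$. Since $T^*(\rho)<\infty$, we have $R_\rho>0$ on $[\rho,\infty)$. By compactness, $R^n>0$ on $[\rho,\bar P]$ for large $n$. By dominated convergence we may fix $n$ so that, in addition,
\[
\int_\rho^{\bar P}\frac{dP}{R^n(P)}<T-t_1 .
\]
The solution of $-Q'=R^n(Q)$, $Q(T)=\rho$, is monotone, and hence $Q(t_1)\ge\bar P$. Let $k(t)\in[0,n]$ be the smallest maximizer of $R_\rho(Q(t),\cdot)$. On $(t_1,T]$ continue $x$ by $x'=(A+Bk)x$, and put $v=kx$ and $\nu=C+Dk$. Put $\nu=0$ on $[0,t_1]$. With $w=\exp\int\nu^2$, on $(t_1,T]$ we have
\[
(Qwx^2)'=-w\,(\rho x^2+\rho xv-v^2).
\]
For $r_1=r_2=\rho x\one_{t>t_1}$ and $r_3=\rho x(T)$, the number in Lemma~\ref{lem:real}(c) is therefore
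\[
S=Q(t_1)x(t_1)^2-\int_0^{t_1}v^2dt>0 .
\]
Let $M$ be given by that lemma, and take $M^0=M$ in \eqref{LQ}. Multiplying $(r_1,r_2,r_3)$ by a constant multiplies the optimal control by the same constant. Since $\rho_0\sqrt{\rho_1}=\rho\sqrt{\rho_0}$ and $\rho_1\sqrt{\rho_0}=\rho\sqrt{\rho_1}$, the pair $(\sqrt{\rho_0}\,v\cE,\sqrt{\rho_1}\,v\cE)$ is a nonzero solution with zero data. Its flow is the Dirac mass at $\sqrt{\rho_1}\,x(t)\cE_t$.
\end{proof}

In case (i) the threshold can be computed from a one-parameter family of operator norms. Assume $b^0_2,b_2\ge0$. Let $\mathsf A,\mathsf B$ be the bilinear forms on $L^2(0,T)\times L^2(0,T)$ that agree with $\cA,\cB$ on deterministic nonnegative controls. They are obtained by dropping all absolute values. The parameter $\theta$ below plays the role of the weights in Rosen's uniqueness condition \cite{Ro}, and the proof is the usual S-procedure.

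\begin{proposition}
For a linear part as in Theorem~\ref{thm:sharp}(i), $\sqrt\kappa=\frac12\inf_{\theta>0}\|\theta\mathsf A+\theta^{-1}\mathsf B\|$.
\end{proposition}

\begin{proof}
We saw that $\kappa$ is the supremum of $\mathsf A\mathsf B$ over nonnegative unit vectors. So ``$\le$'' follows from the inequality of arithmetic and geometric means. The converse is clear if $\mathsf A=0$ or $\mathsf B=0$. Otherwise, let $k>\sqrt\kappa$. Since $|\mathsf A|\le\cA$ and $|\mathsf B|\le\cB$, the quadratic forms $\mathsf A(v^0,v)-k\|v^0\|^2$ and $\mathsf B(v^0,v)-k\|v\|^2$ are never both positive. The joint range of two real quadratic forms is a convex cone, by Dines' theorem \cite{Di} applied on two-dimensional subspaces. Separating this cone from the open positive quadrant gives $\tau\in[0,1]$ with
\[
\tau\mathsf A(v^0,v)+(1-\tau)\mathsf B(v^0,v)\le k\big(\tau\|v^0\|^2+(1-\tau)\|v\|^2\big)\qquad\text{for all }v^0,v .
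\]
Replacing $(v^0,v)$ by $(cv^0,v/c)$ and optimizing over $c>0$ yields $\|\tau\mathsf A+(1-\tau)\mathsf B\|\le2k\sqrt{\tau(1-\tau)}$. In particular $0<\tau<1$. Take $\theta=\sqrt{\tau/(1-\tau)}$, and let $k$ decrease to $\sqrt\kappa$.
\end{proof}

\subsection{Coupling through the dynamics}
\begin{proof}[Proof of Theorem~\ref{thm:order}]
In both examples the diffusions vanish and the profiles equal $1$.

\medskip
\textbf{Case (i).} Let $T=3$, $\epsilon\in(0,1]$, $\xi^0=\xi=0$, and
\[
b^0=2\epsilon\,\bar m\,\one_{t\le1}+u^0\one_{t>1},\qquad b=u .
\]
On $[1,3]$ define $y$ and $v$ by $y'=v=y^2/(\epsilon+y^2)$ and $y(1)=\epsilon$. Then $y\ge\epsilon$ and $0<v<1$. Also $y-\epsilon/y=t-2+\epsilon$, so $y(3)\ge1$. Put $\pi=2(3-t)/y$ and $\zeta=(-\pi',-\pi-v)$. We have
\[
\zeta\cdot(y,v)=2-v^2\ge1,\qquad|\pi'|\le\frac2y+\frac4{\epsilon+y^2}\le\frac6\epsilon,\qquad|\pi+v|\le\frac5\epsilon .
\]
Let $M=\zeta\otimes\zeta/(2-v^2)$ on $(1,3]$ and $M=0$ on $[0,1]$. Then $|M|\le61\epsilon^{-2}$, and $M$ maps $(y,v)$ to $\zeta$ on $(1,3]$. Take
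\[
f^0=\tfrac12\big(|u^0|^2+M(t)z^0\cdot z^0\big),\qquad g^0=0,\qquad f=\tfrac12u^2,\qquad g=-x^0x/y(3).
\]
Assumptions (A1)--(A4) hold with $L=62\epsilon^{-2}$, $l_m=L_m=0$, $l_{x^0}=1$ and $L^0_m=2\epsilon\le16/\sqrt L$. A solution of \eqref{fbsde}, with $q^0=0$ and $q=0$, is given by $(X_t,u_t,p_t)=(t,1,-1)$ and
\[
(X^0,u^0,p^0)=(\epsilon t^2,0,4/\epsilon)\ \text{ on }[0,1],\qquad(X^0,u^0,p^0)=(y,v,\pi)\ \text{ on }(1,3].
\]
The system is linear and homogeneous, so every multiple is a solution too.

\medskip
\textbf{Case (ii).} The major agent is decoupled, say $b^0=u^0$, $f^0=\frac12|u^0|^2$ and $g^0=0$. For $z\in\br^2$ write $z^\perp=(z_2,-z_1)$, and define
\[
V^\pm(z)=\pm\min\{1,(3-|z|)^+\}\,z^\perp+3\min\{2,(|z|-1)^+\}\,\frac z{|z|},\qquad V^\pm(0)=0 .
\]
These maps are bounded by $9$, are $9$-Lipschitz, and equal $\pm z^\perp$ on the unit disc. They are also monotone. Indeed, the second term is the gradient of a convex function. The derivative of the first term is skew-symmetric outside the annulus $2\le|z|\le3$. Inside the annulus its symmetric part has norm $|z|/2\le3/2$, while the derivative of the second term has eigenvalues $3$ and $3(|z|-1)/|z|\ge3/2$.

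Let $h(x)=|x|$ for $|x|\ge1$, and $h(x)=(1+x^2)/2$ otherwise. For $n\ge1$ put
\[
z(m)=\Big(\bar m,\ \int h\,dm-3\Big),\qquad\Lambda^\pm(x,m)=n\Big[V^\pm_1(z(m))\,x+\big(V^\pm_2(z(m))+9\big)h(x)\Big].
\]
The functions $\Lambda^\pm$ are convex in $x$, and $\Lambda^\pm_x$ is $18n$-Lipschitz in $x$ and in $m$. For $c_1,c_2\ge0$, the convexity of $h$ gives
\[
\big(c_2h'(x_2)-c_1h'(x_1)\big)(x_2-x_1)\ge(c_2-c_1)\big(h(x_2)-h(x_1)\big).
\]
Hence, for random variables $X,X'$ with laws $m,m'$,
\[
\e\big[(\Lambda^\pm_x(X',m')-\Lambda^\pm_x(X,m))(X'-X)\big]\ge n\big(V^\pm(z(m'))-V^\pm(z(m))\big)\cdot\big(z(m')-z(m)\big)\ge0 .
\]
Take $T=2$ and
\[
b=u\,\one_{t\le1}+\tfrac2n\,z_2(m)\one_{t>1},\qquad f=\tfrac12u^2+\Lambda^-(x,m)\one_{t>1},\qquad g=\Lambda^+(x,m).
\]
Then (A1)--(A4) hold with $L=18n$ and $L_m=2/n=36/L$.

Let $\xi=(18n+3)\varsigma$, where $\varsigma=\pm1$ with equal probabilities. For $|\theta|\le\frac14$ consider the control $u_t=(\theta-18n)\varsigma\one_{t\le1}$. On $[1,2]$ the state and its flow satisfy
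\[
X_t=(3+\theta)\varsigma+\tfrac{2\theta}n(t-1),\qquad z(m_t)=\big(\tfrac{2\theta}n(t-1),\ \theta\big).
\]
In particular $h'(X_t)=\varsigma$ and $|z(m_t)|<1$, so that $\Lambda^\pm_x(X_t,m_t)=\pm n\theta+(9n\mp2\theta(t-1))\varsigma$. For $t\le1$ the adjoint process is therefore
\[
p_t=\Lambda^+_x(X_2,m_2)+\int_1^2\Lambda^-_x(X_s,m_s)\,ds=(18n-\theta)\varsigma=-u_t .
\]
Thus $H_u=u_t+p_t\one_{t\le1}$ vanishes on $[0,2]$. By Lemma~\ref{lem:smp}, every $\theta\in[-\frac14,\frac14]$ gives a solution.
\end{proof}

\end{document}
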